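\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dw}{\,{\rm d}\omega}
\newcommand{\nn}{\mathfrak n}

\title{An elementary proof of the decay bounds\\ for the inverse of a Kronecker sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=M\otimes I_n+I_n\otimes M$, with $M$ tridiagonal, symmetric and positive definite.
Canuto, Simoncini and Verani bounded the entries of $S^{-1}$ in terms of the distance between
nodes of an $n\times n$ grid, first by integrals and then in closed form. Their argument uses a
theorem of Freund on complex shifted matrices, followed by a lengthy estimate of the integrals.
We give a short, self-contained proof of both families of bounds, with the same constants, by
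inserting two explicit polynomials into one elementary inequality. The closed form bounds
need no integration, and come out in a stronger form. The same inequality controls the inverse
Cholesky factor of $S$. The proof of the integral bounds also covers Kronecker sums of two
different banded symmetric positive definite matrices.
\end{abstract}

\section{Introduction}
This note is concerned with the size of the entries of $S^{-1}$, where
\begin{equation}\label{eqn:main}
S=M\otimes I_n+I_n\otimes M
\end{equation}
and $M$ is a real symmetric positive definite (SPD) matrix of order $n$. A matrix $A$ is called
$b$-banded if $A_{k,t}=0$ whenever $|k-t|>b$. Until section~\ref{sec:gen}, the matrix $M$ in
(\ref{eqn:main}) is tridiagonal. We write $\lmin,\lmax$ for its extreme eigenvalues and set
$$
\delta=\lmax-\lmin,\qquad \kappa=\lmax/\lmin .
$$
We assume throughout that $\delta>0$, since otherwise $S$ is a multiple of the identity.

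By a classical result of Demko, Moss and Smith \cite{DMS}, a $b$-banded SPD matrix $A$ with
condition number $\kappa$ satisfies
$$
|(A^{-1})_{k,t}|\le C q^{|k-t|/b},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
$$
where $C$ depends only on the extreme eigenvalues of $A$. This bound is monotone in $|k-t|$,
whereas the columns of $S^{-1}$ typically oscillate. Canuto, Simoncini and Verani \cite{CSV}
accounted for the oscillation by viewing $k$ and $t$ as nodes of a grid. Their main result
consists of integral bounds \cite[Proposition 2.2]{CSV} and closed form bounds
\cite[Proposition 2.3]{CSV}, both depending on the distance between these nodes. The proof
represents each column of $S^{-1}$ through a Lyapunov equation and invokes a theorem of Freund
\cite[Theorem 6]{Freund} on inverses of complex shifted banded matrices. An appendix then
estimates the resulting integrals case by case.

The integral bounds were extended and applied in \cite[Theorem 3.3]{Sim15} and
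\cite[Theorem 2.2]{PS}, on the basis of the same argument; see also the recent survey
\cite[section 4.1]{Sim26}. Benzi and Simoncini \cite{BS} obtained different estimates, for more
general functions of $S$, by way of the matrix exponential. For polynomial decay estimates in
terms of graph distance we refer to \cite{BR,FSS}. We are not aware of another proof of the
integral bounds with their original constants.

Our proof uses no earlier decay or approximation theorem, and it shortens the original one in
two places. First, Freund's theorem gives more than is needed. The estimate that is actually used
follows by evaluating a single polynomial, written in a factored form that makes its modulus
evident. Second, the closed form bounds need not be deduced from the integrals. They follow from
a stronger bound, given by the polynomial $(\lmax+\lmin-x)^d$, and Bernoulli's inequality.

The ingredients are classical, and what we offer is the short route through them. Combining
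sparsity with polynomial approximation is the method of \cite{DMS}. The use of a resolvent
integral is retained from \cite{CSV}. Our first polynomial is of Bernstein--Szeg\H{o} type
\cite[section 2.6]{Szego}. For a real shift it is the one behind Chebyshev's best approximation
of $1/(z-x)$, on which \cite{DMS} rests, and related polynomials for imaginary shifts occur in
\cite{FR}. Freund's paper, which we know through the statements quoted in \cite{CSV,PS,Sim15},
also concerns polynomial approximation of this function, and we claim no priority for the
polynomial. Our second polynomial is the residual of a truncated Neumann series.

Section~\ref{sec:decay} contains the whole proof of the main result. Section~\ref{sec:chol}
treats the Cholesky factor, and section~\ref{sec:gen} allows larger bandwidths and two different
matrices. Results of \cite{CSV} are quoted as they appear in its arXiv version of December 2013.

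\section{Bounds for the entries of $S^{-1}$ when $M$ is tridiagonal}\label{sec:decay}
We identify $k,t\in\{1,\dots,n^2\}$ with the grid nodes $(\ell,m),(i,j)\in\{1,\dots,n\}^2$, and
denote their distance by $d$:
\begin{equation}\label{eqn:indices}
k=\ell+n(m-1),\qquad t=i+n(j-1),\qquad d=|\ell-i|+|m-j| .
\end{equation}
Both families of bounds will come from the following standard observation.

\begin{proposition}\label{prop:poly}
Let $A$ be real symmetric, let $z\in\mathbb C\setminus{\rm spec}(A)$, and let $p\ge0$ be an
integer such that $(A^s)_{k,t}=0$ for $0\le s<p$. If $Q$ is a polynomial of degree at most $p$
and $Q(z)\neq0$, then
$$
|((zI-A)^{-1})_{k,t}|\le\frac1{|Q(z)|}\,\max_{x\in{\rm spec}(A)}\frac{|Q(x)|}{|z-x|}.
$$
\end{proposition}

\begin{proof}
The quotient $(Q(z)-Q(x))/(z-x)$ is a polynomial in $x$ of degree less than $p$, so its value at
$A$ has zero $(k,t)$ entry. Hence $Q(z)(zI-A)^{-1}$ and $Q(A)(zI-A)^{-1}$ have the same $(k,t)$
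entry. Its modulus is at most the spectral norm of the second matrix, which is the stated maximum.
\end{proof}

For $\omega\in\mathbb R$, and with $\imath$ the imaginary unit, define $R=R(\omega)>1$ by
\begin{equation}\label{eqn:R}
R=\alpha+\sqrt{\alpha^2-1},\qquad
\alpha=\frac{|\lmin+\imath\omega|+|\lmax+\imath\omega|}{\delta}.
\end{equation}
Thus $R+1/R=2\alpha$ and $R(-\omega)=R(\omega)$. The next estimate is the one that \cite{CSV}
extracts from Freund's theorem. We prove it directly.

\begin{proposition}\label{prop:res}
Let $M$ be any SPD matrix with $\delta>0$, and let $p\ge1$ be an integer such that
$(M^s)_{\ell,i}=0$ for $0\le s<p$. Then, for all $\omega\in\mathbb R$,
$$
|((M+\imath\omega I)^{-1})_{\ell,i}|\le\frac8\delta\,\frac{R^2}{(R^2-1)^2}
\left(\frac1R\right)^{p-1}.
$$
\end{proposition}

\begin{proof}
We have $M+\imath\omega I=\frac\delta2(zI-A)$, where
$$
A=\frac{(\lmax+\lmin)I-2M}{\delta},\qquad z=\frac{\lmax+\lmin+2\imath\omega}{\delta}.
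$$
The spectrum of $A$ lies in $[-1,1]$, and $(A^s)_{\ell,i}=0$ for $0\le s<p$. Since
$z\notin[-1,1]$, we can write $z=\frac12(w+1/w)$ with $|w|>1$. From $z\pm1=(w\pm1)^2/(2w)$ we get
$2\alpha=|z-1|+|z+1|=|w|+1/|w|$, so $|w|=R$.

Define $F$ and $Q$ by
$$
F(\zeta)=\zeta^p\,(w-\zeta^{-1})(\bar w-\zeta^{-1}),\qquad
Q\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac{F(\zeta)+F(\zeta^{-1})}2 .
$$
In terms of Chebyshev polynomials, $Q=R^2T_p-2\,{\rm Re}(w)\,T_{p-1}+T_{|p-2|}$, so $Q$ is a
polynomial of degree at most $p$. Each $x\in[-1,1]$ equals $\frac12(\zeta+\zeta^{-1})$ for some
$\zeta$ with $|\zeta|=1$. Both $F(\zeta)$ and $F(\zeta^{-1})$ then have modulus
$|w-\zeta|\,|w-\zeta^{-1}|$, whence
$$
|Q(x)|\le|w^2-2xw+1|=2R\,|z-x| .
$$
On the other hand $F(1/w)=0$, so that
$$
|Q(z)|=\tfrac12|F(w)|=\tfrac12R^{p-2}\,|w^2-1|\,(R^2-1)\ge\tfrac12R^{p-2}(R^2-1)^2 .
$$
Proposition~\ref{prop:poly} gives $|((zI-A)^{-1})_{\ell,i}|\le4R^{3-p}/(R^2-1)^2$, and it remains
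to multiply by $2/\delta$.
\end{proof}

We can now prove the integral bounds of \cite[Proposition 2.2]{CSV}.

\begin{proposition}\label{prop:int}
Let $M$ be tridiagonal and SPD, with the notation (\ref{eqn:indices}) and (\ref{eqn:R}).
\begin{enumerate}
\item[i)] If $\ell\ne i$ and $m\ne j$, then
$$
|(S^{-1})_{k,t}|\le\frac1{2\pi}\,\frac{64}{\delta^2}\int_{-\infty}^{\infty}
\left(\frac{R^2}{(R^2-1)^2}\right)^2\left(\frac1R\right)^{d-2}\dw .
$$
\item[ii)] If exactly one of the equalities $\ell=i$, $m=j$ holds, then
$$
|(S^{-1})_{k,t}|\le\frac1{2\pi}\,\frac8\delta\int_{-\infty}^{\infty}
\frac1{\sqrt{\lmin^2+\omega^2}}\,\frac{R^2}{(R^2-1)^2}\left(\frac1R\right)^{d-1}\dw .
$$
\item[iii)] If $\ell=i$ and $m=j$, then
$$
|(S^{-1})_{k,t}|\le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\dw}{\lmin^2+\omega^2}
=\frac1{2\lmin}.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
For $x,y>0$, partial fractions give
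$$
\int_{-\infty}^{\infty}\frac{(x+y)\dw}{(x+\imath\omega)(y-\imath\omega)}
=\lim_{T\to\infty}\Big(2\arctan\frac Tx+2\arctan\frac Ty\Big)=2\pi .
$$
Applying this identity on Kronecker products of eigenvectors of $M$, we find
\begin{equation}\label{eqn:rep}
S^{-1}=\frac1{2\pi}\int_{-\infty}^{\infty}
(M-\imath\omega I)^{-1}\otimes(M+\imath\omega I)^{-1}\dw .
\end{equation}
The $(k,t)$ entry of the integrand is
$((M-\imath\omega I)^{-1})_{m,j}\,((M+\imath\omega I)^{-1})_{\ell,i}$. A factor with equal indices
is bounded by $\|(M\pm\imath\omega I)^{-1}\|_2=(\lmin^2+\omega^2)^{-1/2}$. A factor with distinct
indices is bounded by Proposition~\ref{prop:res}, with $p=|m-j|$ or $p=|\ell-i|$, because $M^s$
is $s$-banded. Multiplying the bounds for the two factors gives the three cases.
\end{proof}

\begin{example}
{\rm
Let $M=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, $\omega=0$ and $p=1$. Then
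$\delta=\alpha=2$ and $R^2/(R^2-1)^2=1/12$. The bound of Proposition~\ref{prop:res} equals $1/3$,
which is exactly $(M^{-1})_{1,2}$. The constant $8$ therefore cannot be lowered.
}
\end{example}

We turn to the closed form bounds, for which only Proposition~\ref{prop:poly} is needed. Items i)
and ii) below are \cite[Proposition 2.3]{CSV}.

\begin{proposition}\label{prop:closed}
Let $M$ be tridiagonal and SPD, and put $\sigma=(\lmax^2+\lmin^2)^{1/2}$ and
$\eta=\kappa+1/\kappa$. For all $k,t$,
\begin{equation}\label{eqn:closed}
|(S^{-1})_{k,t}|\le\frac1{2\lmin}\left(\frac{\kappa-1}{\kappa+1}\right)^d
\le\frac{(\delta/\sigma)^d}{2\lmin}\,\frac{\sqrt\eta}{\sqrt{d+2}} .
\end{equation}
In particular:
\begin{enumerate}
\item[i)] if $\ell\ne i$, $m\ne j$ and $\nn_2=d-2>0$, then
$$
|(S^{-1})_{k,t}|\le\frac1{2\sqrt2}\,\frac{\delta^{\nn_2+2}}{\sigma^{\nn_2}}\,
\frac{\sigma}{(\lmax\lmin)^2}\,\frac1{\sqrt{\nn_2}}\sqrt{\frac{2\nn_2}{\nn_2+4}}\,;
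$$
\item[ii)] if $\ell=i$ or $m=j$, and $\nn_1=d-1>0$, then
$$
|(S^{-1})_{k,t}|\le\frac1{2\sqrt2}\,\frac{\delta^{\nn_1+1}}{\sigma^{\nn_1}}\,
\frac{\sigma}{\lmax\lmin^2}\,\frac1{\sqrt{\nn_1}}\sqrt{\frac{2\nn_1}{\nn_1+2}}\,.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Nonzero entries of $S$ join nodes at distance at most one, so $(S^s)_{k,t}=0$ for $0\le s<d$. The
spectrum of $S$ lies in $[2\lmin,2\lmax]$, where $Q(x)=(\lmax+\lmin-x)^d$ has modulus at most
$\delta^d$. Proposition~\ref{prop:poly}, with $A=S$, $z=0$ and $p=d$, gives the first inequality
in (\ref{eqn:closed}). Since $\eta=\sigma^2/(\lmax\lmin)\ge2$, the second follows from
$$
\Big(\frac{\lmax+\lmin}{\sigma}\Big)^{2d}=\Big(1+\frac2\eta\Big)^d
\ge1+\frac{2d}\eta\ge\frac{d+2}\eta .
$$
Finally, the right-hand sides of i) and ii) are equal to
$$
\frac{(\delta/\sigma)^d}{2\lmin}\,\frac{\eta}{\sqrt{d+2}}\,\frac\sigma{\lmax}
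\qquad\mbox{and}\qquad
\frac{(\delta/\sigma)^d}{2\lmin}\,\frac{\eta}{\sqrt{d+1}},
$$
respectively. Both exceed the last member of (\ref{eqn:closed}), as $\eta>\sqrt\eta$ and
$\sigma>\lmax$.
\end{proof}

This completes the proof of the main result. The decay rates involved satisfy
$$
\frac1{R(\omega)}\le\frac1{R(0)}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
<\frac{\kappa-1}{\kappa+1}<\frac\delta\sigma ,
$$
which explains why such a plain polynomial suffices for the closed form bounds: the gap between
the last two rates pays for the inverse square root of the distance.

Since $\delta<\sigma$ and $\eta\le\kappa^2+1$, inequality (\ref{eqn:closed}) also gives
\begin{equation}\label{eqn:qual}
|(S^{-1})_{k,t}|\le\frac{\gamma}{\sqrt{d+2}},\qquad\gamma=\frac{\sqrt{\kappa^2+1}}{2\lmin},
\end{equation}
for all $k,t$. This contains the qualitative bound $\gamma/\sqrt{\nn_2}$ of
\cite[Proposition 2.4 i)]{CSV}. It also contains the bound
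$\kappa\sqrt{\kappa^2+1}/(2\sqrt{\nn_1})$ of \cite[Proposition 2.4 ii)]{CSV} whenever
$\lmax\ge1$, for instance when $M$ has unit diagonal. That last bound is printed without a
normalization, but it needs one: replacing $M$ by $\varepsilon M$ leaves it unchanged and
multiplies $S^{-1}$ by $1/\varepsilon$.

\section{On the inverse of the Cholesky factor}\label{sec:chol}
The proof of (\ref{eqn:closed}) uses only the sparsity pattern of $S$ and an interval containing
its spectrum. Both pass to principal submatrices. The standard expression for the columns of an
inverse Cholesky factor then yields the following.

\begin{proposition}
Let $M$ be tridiagonal and SPD, and let $S=LL^\top$ be the Cholesky factorization of $S$. For
$k\le t$,
$$
|(L^{-\top})_{k,t}|\le\frac{\sqrt{S_{t,t}}}{2\lmin}\left(\frac{\kappa-1}{\kappa+1}\right)^d
\le\frac{\gamma\sqrt{S_{t,t}}}{\sqrt{d+2}} .
$$
\end{proposition}

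\begin{proof}
The leading $t\times t$ blocks satisfy $S_t=L_tL_t^\top$ and $L_te_t=L_{t,t}e_t$, where $e_t$ is
the last coordinate vector. Hence $(L^{-\top})_{k,t}=L_{t,t}(S_t^{-1})_{k,t}$, and
$L_{t,t}^2\le S_{t,t}$. The spectrum of $S_t$ lies in $[2\lmin,2\lmax]$, and $(S_t^s)_{k,t}=0$
for $0\le s<d$. So (\ref{eqn:closed}) and (\ref{eqn:qual}) hold for $S_t$, with the same proof.
\end{proof}

When the diagonal entries of $S$ are at most one, this is an estimate of the kind given in
\cite[Proposition 3.1]{CSV}, without the bandwidth of $S$ as a factor.

\section{Larger bandwidths and different summands}\label{sec:gen}
For $\nu=1,2$, let $M_\nu$ be a $b_\nu$-banded SPD matrix of order $n_\nu$, with $b_\nu\ge1$,
that is not a multiple of the identity. Let
$$
S_g=I_{n_2}\otimes M_1+M_2\otimes I_{n_1}
$$
be the matrix of the Sylvester operator $X\mapsto M_1X+XM_2$, and write $k=\ell+n_1(m-1)$ and
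$t=i+n_1(j-1)$, with $1\le\ell,i\le n_1$ and $1\le m,j\le n_2$. (Reversing the order of the
Kronecker factors only renumbers the grid.) With $\delta_\nu$ and $R_\nu$ defined from the
spectrum of $M_\nu$ as before, set
$$
g_\nu(0,\omega)=\frac1{\sqrt{\lmin(M_\nu)^2+\omega^2}},\qquad
g_\nu(h,\omega)=\frac8{\delta_\nu}\,\frac{R_\nu^2}{(R_\nu^2-1)^2}
\left(\frac1{R_\nu}\right)^{h/b_\nu-1}\quad(h\ge1).
$$

\begin{proposition}
Under these assumptions, for all $k,t$,
$$
|(S_g^{-1})_{k,t}|\le\frac1{2\pi}\int_{-\infty}^{\infty}
g_1(|\ell-i|,\omega)\,g_2(|m-j|,\omega)\dw .
$$
\end{proposition}

\begin{proof}
By the same scalar identity, (\ref{eqn:rep}) holds for $S_g$ with the integrand
$(M_2-\imath\omega I)^{-1}\otimes(M_1+\imath\omega I)^{-1}$. The diagonal entries of
$(M_\nu\pm\imath\omega I)^{-1}$ are bounded by its norm $g_\nu(0,\omega)$. For an entry at
distance $h\ge1$ from the diagonal, Proposition~\ref{prop:res} applies with
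$p=\lceil h/b_\nu\rceil$, since $M_\nu^s$ is $sb_\nu$-banded. As $p\ge h/b_\nu$ and $R_\nu>1$,
this entry is bounded by $g_\nu(h,\omega)$.
\end{proof}

Taking $M_1=M_2$ gives the three cases of \cite[Proposition 4.1]{CSV}. Taking $b_1=b_2=1$, with
$\ell\ne i$ and $m\ne j$, gives \cite[Proposition 4.2]{CSV}.

\section{Conclusions}
The integral and closed form bounds of \cite{CSV} for a tridiagonal SPD matrix $M$ follow from
Proposition~\ref{prop:poly} with two choices of the polynomial. One choice takes the place of
Freund's theorem and yields the integral bounds with unchanged constants, also for two different
banded SPD matrices. The other removes the estimation of the integrals, improves the closed form
bounds, and applies equally to the inverse Cholesky factor.

\end{document}
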